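# Best Convergence Rate of a Time-Coordination Controller for Multiple UAVs under Preplanned Single-Link Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a standard time-coordination controller, with coupling gain $a$ and damping gain $b$, can synchronize $n$ UAVs whose directed communication topology follows a preplanned switching law. The available digraphs are jointly connected, and a link may be left unused. With at most one link active at a time, the supremum of the asymptotic convergence rate is $b/2$ if $4a>b^2$, and $(b-\sqrt{b^2-4a})/(2(n-1))$ otherwise. In the first case, an explicit periodic law with precisely tuned contact times attains $b/2$ with arbitrarily little average communication, and no preplanned law on any network is faster. For all positive gains, the law has an overshoot bound independent of $n$, and it respects the feasibility constraints under explicit smallness conditions. If links cannot be left unused but the union of the digraphs is acyclic, the best rate is given by a linear program.

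## I. INTRODUCTION

Many missions flown by teams of UAVs, such as sequential landing and simultaneous arrival, depend on the vehicles keeping a common schedule. In the coordinated path-following framework [1], [2], each UAV pursues a virtual target, and a decentralized controller adjusts the pace of that target using data from other UAVs.

The analysis in [1], [2] assumes bidirectional communication. Kang et al. [3] considered the same controller over jointly connected digraphs and treated the switching among them as a design variable. Their main theorem gives an input-to-state stability estimate and conditions for feasibility. It requires a large damping gain, and its rate is $O(b/n^2)$ when each digraph has a bounded number of links (Remark 3). Later work covers every digraph signal that is connected in an integral sense [4] and adds event-triggered communication [5]. These results also require large damping, and for a fixed connectivity window their rate decreases faster than exponentially in $n$. The more recent papers [6] and [7] treat fixed digraphs and predictive controllers, respectively. None of these works determines the best rate that a switching law can deliver.

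The timing of the switches is known to matter in second-order networks. Time-dependent switching is used to obtain consensus in [8], and periodic coupling is shown to inhibit it in [9]. Alternating feedback with idle periods is the principle of act-and-wait control [10]. Our design also borrows a standard device from the theory of matrix products: a rotation that sends an expanding direction to a contracting one cancels growth; see [11].

This paper makes three contributions, all for the controller of [2], [3] and for switching signals fixed in advance.

1) For all $a,b>0$ and all jointly connected digraphs whose links may be left unused, we give a periodic law that uses one link at a time, with explicit error and feasibility bounds. For $4a>b^2$ and a tuned contact time, its asymptotic rate is $b/2$ for every $n$.

2) We prove matching converse bounds, which determine the best single-link rate for all gains. For $a\ge b^2/2$, the sensitivity of the tuned law to disturbances is also optimal, up to an absolute constant, for the amount of communication it uses.

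3) If whole digraphs must be used and their union is acyclic, as in the example of [3], we determine the best rate for all gains.

Sections II–IV set out the notation, the framework and the problem. Section V contains the switching law and the theorems. Section VI evaluates them on an example, and Section VII concludes.

## II. PRELIMINARIES

### A. Graph Theory

A digraph $\mathcal D$ has nodes $1,\dots,n$, where $n\ge2$, and a link set $\mathcal E$ without self-loops. The link $(i,j)$ carries information from $j$ to $i$. Let $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. The Laplacian is defined by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$.

In a directed spanning tree, every node other than the root $r$ receives from one parent and is reachable from $r$. The *level* of a node is its distance from $r$ in the tree, and the *depth* $h$ is the largest level.

### B. Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $x^+=\max\{x,0\}$. The matrix $Q\in\mathbb R^{(n-1)\times n}$ satisfies $Q1_n=0$, $QQ^\top=\mathbb I_{n-1}$ and $Q^\top Q=\mathbb I_n-1_n1_n^\top/n$. For $0\le x\le b^2/4$, put
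$$f(x)\triangleq\tfrac12\big(b-\sqrt{b^2-4x}\big).$$
Then $0\le f(x)\le b/2$ and $f(x)(b-f(x))=x$.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Trajectory Generation

UAV $i$ is assigned a trajectory $p_{d,i}$. Its virtual target is at $p_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its virtual time. As in [3], the speed and acceleration limits are expressed by the feasibility constraints
$$|\dot\gamma_i(t)-1|\le\dot\gamma_{max}<1,\qquad|\ddot\gamma_i(t)|\le\ddot\gamma_{max}.\tag{1}$$
We work on $t\in[0,\infty)$. For a finite mission, the error bounds apply until the mission ends.

### B. Path Following

Let $p_i$ be the position of UAV $i$, and let $e_{PF,i}=p_{d,i}(\gamma_i)-p_i$. The stacked vector is $e_{PF}$. The path-following controllers are assumed to ensure
$$\|e_{PF,i}(t)\|\le\rho\quad\text{for all }i\text{ and }t.\tag{2}$$
This is implied by the bound $\|e_{PF}\|\le\rho$ used in [3].

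## IV. PROBLEM FORMULATION: TIME COORDINATION

The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all $i,j$. The desired pace satisfies $|\dot\gamma_d-1|\le\dot\gamma_{d,max}$ and $|\ddot\gamma_d|\le\ddot\gamma_{d,max}$. The controller of [2], [3] is
$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\gamma_j)+w_i,\qquad w_i=-\frac{\dot p_{d,i}^\top e_{PF,i}}{\|\dot p_{d,i}\|+\delta},\tag{3}$$
with $a,b,\delta>0$. Note that $|w_i|\le\|e_{PF,i}\|\le\rho$. Initial conditions are arbitrary.

**Assumption 1.** Communication is directional and free of delay. UAV $i$ receives only the values $\gamma_j$, $j\in\mathcal N_i(t)$.

**Assumption 2.** The transmitters switch among digraphs $\mathcal D_1,\dots,\mathcal D_m$ according to a law known to them. The union of these digraphs contains a directed spanning tree.

These are the assumptions of [3]. The next one is not needed in Theorems 2 and 3.

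**Assumption 3.** A link may be left unused. Thus the active digraph $\mathcal D(t)$ may be any subgraph of any $\mathcal D_k$.

*Remark 1.* Assumption 3 holds if a transmitter can stay silent. It also holds if a transmitter can flag a message to be ignored, although no bandwidth is then saved. Some such assumption is necessary for a result covering all gains and all digraphs. If $m=1$, $\mathcal D_1$ is a directed 3-cycle and $a=2b^2$, then (3) has the poles $\pm\mathrm i\sqrt3\,b$.

Define $\xi_1=Q\gamma$, $\xi_2=\dot\gamma-\dot\gamma_d1_n$ and $\xi_{TC}=(\xi_1,\xi_2)$. Then
$$\dot\xi_1=Q\xi_2,\qquad\dot\xi_2=-aL(t)Q^\top\xi_1-b\xi_2+w-\ddot\gamma_d1_n.\tag{4}$$
We call (4) *unforced* if $w=0$ and $\ddot\gamma_d=0$. Its transition matrix from $0$ to $t$ is $\Psi(t)$.

A *signal* is a piecewise constant $\mathcal D(t)$ with finitely many switches on bounded intervals. As in [3], it does not depend on the measured state. Its *rate* and its *load* are
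$$\Lambda\triangleq-\limsup_{t\to\infty}\frac{\ln\|\Psi(t)\|}{t},\qquad c\triangleq\liminf_{t\to\infty}\frac1t\int_0^t|\mathcal E(s)|\,ds.$$
The load is the time average of the communication measure in [3]. The estimate sought in [3], [4] is
$$\|\xi_{TC}(t)\|\le\kappa_1\|\xi_{TC}(0)\|e^{-\lambda_{TC}t}+\kappa_2\sup_{s\ge0}\big(\|e_{PF}(s)\|+|\ddot\gamma_d(s)|\big).\tag{5}$$
If (5) holds for all initial states, then $\lambda_{TC}\le\Lambda$. Conversely, for a $T$-periodic signal, $e^{-\Lambda T}$ is the spectral radius of $\Psi(T)$. Floquet theory and variation of constants then give (5) for every $\lambda_{TC}\in(0,\Lambda)$.

*Problem (Fastest Time Coordination):* Given $a$ and $b$, find the supremum of $\Lambda$. Design a signal that attains or approaches it, with explicit error bounds and conditions that ensure (1).

## V. MAIN RESULT

Suppose that a node $r$ never receives. Put
$$y_i=\gamma_i-\gamma_r,\qquad z_i=y_i+\dot y_i/b,\qquad u_i=\dot y_i/b,\qquad v=\dot\gamma_r-\dot\gamma_d.$$
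The variable $z$ is a version of the variable $\chi$ in [2], [3]. Let $X=(z_i,u_i)_{i\ne r}$, and note that $z_r=u_r=0$. The pair $(X,v)$ is an invertible linear function of $\xi_{TC}$, and
$$|\gamma_i-\gamma_j|\le4\|X\|_\infty,\qquad|\dot\gamma_i-\dot\gamma_d|\le b\|X\|_\infty+|v|.\tag{6}$$
In these coordinates, (3) reads
$$\dot z_i=-\frac ab\sum_{j\in\mathcal N_i}(y_i-y_j)+\frac{w_i-w_r}{b},\qquad\dot u_i=-bu_i+\dot z_i,\qquad\dot v=-bv+w_r-\ddot\gamma_d.\tag{7}$$

Consider the unforced system. While UAV $i$ receives nothing, $z_i$ is constant and $u_i$ decays as $e^{-bt}$. While $(i,j)$ is the only active link, the difference $(z_i-z_j,u_i-u_j)$ evolves by
$$\Phi(s)\triangleq e^{Fs},\qquad F=\begin{bmatrix}-a/b&a/b\\-a/b&a/b-b\end{bmatrix}.$$
If $4a>b^2$, define
$$\omega=\sqrt{a-b^2/4},\qquad\vartheta=2\arcsin\frac{b}{2\sqrt a}\in(0,\pi),\qquad\tau^*=\frac\vartheta\omega.$$
If $4a\le b^2$, set $\tau^*=\infty$.

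**Lemma 1.**

a) If $4a>b^2$, then $\Phi(\tau^*)=e^{-b\tau^*/2}\begin{bmatrix}0&1\\-1&2\cos\vartheta\end{bmatrix}$.

b) If $4a\le b^2$, then $0<\Phi_{11}(s)\le e^{-f(a)s/2}$ and $\|\Phi(s)\|\le(1+bs)e^{-f(a)s}$ for all $s\ge0$.

c) For $0\le s\le\tau^*$, the entries of $\Phi(s)$ satisfy $0\le\Phi_{11}\le1$, $|\Phi_{12}|\le1$, $|\Phi_{21}|\le1$ and $|\Phi_{22}|\le2$.

*Proof.* The characteristic polynomial of $F$ is $\lambda^2+b\lambda+a$.

a) We have $\sin\vartheta=b\omega/a$ and $\cos\vartheta=1-b^2/(2a)$. Substituting these into $\Phi(s)=e^{-bs/2}[\cos\omega s\,\mathbb I_2+\omega^{-1}\sin\omega s\,(F+\frac b2\mathbb I_2)]$ gives
$$\Phi(s)=\frac{e^{-bs/2}}{\sin\vartheta}\begin{bmatrix}\sin(\vartheta-\omega s)&\sin\omega s\\-\sin\omega s&\sin(\vartheta+\omega s)\end{bmatrix}.\tag{8}$$
Now set $\omega s=\vartheta$.

b) Write $f=f(a)$. Then
$$G\triangleq F+f\mathbb I_2=\frac1b\begin{bmatrix}f\\f-b\end{bmatrix}\begin{bmatrix}f&b-f\end{bmatrix},$$
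so $\|G\|\le b$ and $G^2=-(b-2f)G$. Hence $\Phi(s)=e^{-fs}(\mathbb I_2+g(s)G)$, where $g(s)=\int_0^se^{-(b-2f)t}dt\in[0,s]$. This gives the norm bound. It also gives
$$0<\Phi_{11}(s)\le e^{-fs}(1+f^2s/b)\le e^{-fs}(1+fs/2)\le e^{-fs/2}.$$

c) The inequality $\Phi_{11}\ge0$ follows from (8) and b). If $a\le b^2$, then $F+F^\top\le0$, so $\|\Phi(s)\|\le1$. If $a>b^2$, then $\vartheta<\pi/3$, so $\sin(\vartheta-\omega s)$ and $\sin\omega s$ lie in $[0,\sin\vartheta]$. Moreover $|\sin(\vartheta+\omega s)|\le\sin\vartheta+\sin\omega s\le2\sin\vartheta$. The bounds then follow from (8). ∎

By Lemma 1-a), a contact of duration $\tau^*$ converts an offset in $z$, which would persist, into an offset in $u$, which decays without communication. This suggests the following design.

**Switching law.** Fix a spanning tree of $\cup_k\mathcal D_k$ with root $r$ and depth $h$. Choose a finite contact time $\tau$ and a pause $W$ such that
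$$0<\tau\le\tau^*,\qquad\Phi_{11}(\tau)\le\frac1{8h},\qquad W\ge\frac{\ln(64h)}{b}.\tag{9}$$
In *stage* $\ell$, the UAVs of level $\ell$ listen to their parents one after another, each for time $\tau$. The stage ends with a pause of length $W$, during which no link is active. A *sweep* consists of stages $1,\dots,h$. Sweeps are repeated from $t=0$, so the period and the load are
$$T=(n-1)\tau+hW,\qquad c=(n-1)\tau/T.$$

By Lemma 1, (9) admits $\tau=\tau^*$ when $4a>b^2$, and every $\tau\ge2\ln(8h)/f(a)$ otherwise.

**Lemma 2.** Under this law, every unforced solution satisfies
$$\|X(t)\|_\infty\le13\cdot2^{-(\lfloor(t-s)/T\rfloor-2)^+}\|X(s)\|_\infty,\qquad t\ge s\ge0.$$

*Proof.* Let $\eta=1/(8h)$, so that $e^{-bW}\le\eta/8$. Define
$$\|X\|_\eta=\max_i\max\{|z_i|,|u_i|/\eta\}.$$

*One stage.* Over a portion of length $\theta\le\tau$ of a contact between $i$ and its parent $j$, the new values are
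$$\begin{aligned}z_i'&=(1-\Phi_{11})z_j+\Phi_{11}z_i+\Phi_{12}(u_i-u_j),\\u_i'&=e^{-b\theta}u_j+\Phi_{21}(z_i-z_j)+\Phi_{22}(u_i-u_j),\end{aligned}\tag{10}$$
where $\Phi=\Phi(\theta)$. Within a stage, each UAV receives at most once, and the transmitting UAVs do not receive. Suppose that all $|z_i|\le Z$ and all $|u_i|\le U$ at some instant of a stage. By Lemma 1-c), for the rest of that stage,
$$|z_i|\le Z+2U,\qquad|u_i|\le2Z+5U.\tag{11}$$

Suppose that a stage starts with $\|X\|_\eta=N$. Taking $Z=N$ and $U=\eta N$ shows that $\|X\|_\infty\le\frac{21}8N$ throughout the stage. After its pause, $|z_i|\le(1+2\eta)N$ and $|u_i|/\eta\le\frac{21}{64}N$. Over at most $h$ complete stages, $\|X\|_\eta$ therefore grows by a factor of at most $(1+2\eta)^h\le e^{1/4}$.

*One sweep.* Suppose that a sweep starts with $\|X\|_\eta=N$. By (9) and (10), each complete contact ends with
$$|z_i|\le|z_j|+3\eta e^{1/4}N.$$
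Neither $z_i$ nor $z_j$ changes again in that sweep. Since $z_r=0$, induction on the level shows that the sweep ends with $|z_i|\le\frac38e^{1/4}N<N/2$. It also ends with $|u_i|/\eta\le\frac{21}{64}e^{1/4}N<N/2$. Thus each sweep at least halves $\|X\|_\eta$.

*Arbitrary initial time.* Let $s'$ be the end of the first pause that begins at or after $s$. The interval $[s,s']$ contains contacts from at most one stage. By (11), $\|X\|_\infty\le7\|X(s)\|_\infty$ on this interval, and $\|X(s')\|_\eta\le3\|X(s)\|_\infty$.

Let $s''$ be the first multiple of $T$ with $s''\ge s'$. Then $s''\le s+W+T\le s+2T$, and fewer than $h$ stages separate $s'$ from $s''$. On $[s',s'']$ we have $\|X\|_\infty\le\frac{63}8e^{1/4}\|X(s)\|_\infty$. For $t\ge s''+kT$, $k=0,1,\dots$, we have
$$\|X(t)\|_\infty\le\tfrac{63}{8}e^{1/2}\,2^{-k}\|X(s)\|_\infty.$$
Since $\frac{63}8e^{1/2}<13$, the lemma follows. ∎

**Theorem 1.** Let Assumptions 1–3 and (2) hold, and let $a,b>0$ be arbitrary. Let $\gamma$ obey (3) under the above switching law with parameters satisfying (9).

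a) *Error bound.* For all $t\ge0$,
$$\|X(t)\|_\infty\le13\cdot2^{-(\lfloor t/T\rfloor-2)^+}\|X(0)\|_\infty+\frac{104\,T\rho}{b},\tag{12}$$
and $|v(t)|\le e^{-bt}|v(0)|+(\rho+\ddot\gamma_{d,max})/b$.

b) *Rate.* The rate $\Lambda$ is positive, and (5) holds for every $\lambda_{TC}\in(0,\Lambda)$. Moreover,
$$\begin{aligned}\Lambda&=b/2&&\text{if }4a>b^2\text{ and }\tau=\tau^*,\\\Lambda&\ge\frac{f(a)\tau-\ln(1+b\tau)}{T}&&\text{if }4a\le b^2.\end{aligned}$$

c) *Feasibility.* Put
$$\bar X=13\|X(0)\|_\infty+104T\rho/b,\qquad\bar v=b\bar X+|v(0)|+(\rho+\ddot\gamma_{d,max})/b.$$
The constraints (1) hold if
$$\dot\gamma_{d,max}+\bar v\le\dot\gamma_{max}\qquad\text{and}\qquad b\bar v+4a\bar X+\rho\le\ddot\gamma_{max}.$$

*Proof.* a) By (7), the input to the $X$-equation has maximum norm at most $2\rho/b$. The factor in Lemma 2 has integral $52T$ over $t-s\in[0,\infty)$. Variation of constants gives (12). The bound on $v$ follows from its scalar equation in (7).

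b) Positivity follows from a), and (5) follows from periodicity. Order the UAVs by level. The unforced $X$-equation is then block triangular, and $v$ contributes the multiplier $e^{-bT}$. Each UAV other than $r$ has one contact per period. Hence each diagonal block of the monodromy matrix has the same eigenvalues as
$$M=\operatorname{diag}\big(1,e^{-b(T-\tau)}\big)\,\Phi(\tau),\qquad\det M=e^{-bT}.$$
If $4a>b^2$ and $\tau=\tau^*$, Lemma 1-a) gives
$$|\operatorname{tr}M|=2|\cos\vartheta|\,e^{-bT/2}e^{-b(T-\tau)/2}<2\sqrt{\det M}.$$
The eigenvalues of $M$ are therefore complex conjugates of modulus $e^{-bT/2}$, and $\Lambda=b/2$. If $4a\le b^2$, Lemma 1-b) gives $\|M\|\le(1+b\tau)e^{-f(a)\tau}$, which yields the second bound.

c) By a) and (6), $|\dot\gamma_i-\dot\gamma_d|\le\bar v$ and $|\gamma_i-\gamma_j|\le4\bar X$. The first inequality gives the constraint on $\dot\gamma_i$. Each UAV has at most one neighbor at a time, so (3) gives $|\ddot\gamma_i|\le b\bar v+4a\bar X+\rho$. ∎

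*Remark 2.* For $4a>b^2$, a tree with all $n-1$ links permanently active also has rate $b/2$. Theorem 1 obtains this rate with one link at a time, and the load tends to zero as $W\to\infty$.

The rate is an asymptotic quantity. The last UAV hears nothing for a time of at least $(n-2)\tau$, so $\kappa_1\ge e^{\lambda_{TC}(n-2)\tau}$ in (5). Also, $\Lambda=b/2$ requires $|\operatorname{tr}M|\le2e^{-bT/2}$, which demands precise timing when $T$ is large. Over a short mission, (12) is the more informative bound, and it holds for every $\tau$ satisfying (9).

We next show what no switching law can achieve.

**Theorem 2.** Consider (3) under any signal, taking values in arbitrary digraphs on $n$ nodes, with load $c$.

a) $\Lambda\le b/2$.

b) Suppose that at all times each UAV is an endpoint of at most $\Delta\ge1$ active links, and that $4a\Delta\le b^2$. Then
$$\Lambda\le\frac{c\,f(a\Delta)}{\Delta\,(n-1)}.$$

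c) Regard $w$ as an external input. If $\dot\gamma_d$ is constant and $w_i\equiv(-1)^i\rho$ with $\rho>0$, then every solution satisfies
$$\sup_{t\ge0}\max_{i,j}|\gamma_i(t)-\gamma_j(t)|\ge\frac{(n-1)\rho}{ac},$$
where the right side is infinite if $c=0$.

*Proof.* a) The pair $(\xi_1,Q\xi_2)$ obeys a closed unforced system of dimension $2(n-1)$ whose matrix has trace $-(n-1)b$. By Liouville's formula, its transition matrix has determinant $e^{-(n-1)bt}$, and hence norm at least $e^{-bt/2}$. That matrix equals $\operatorname{diag}(\mathbb I,Q)\,\Psi(t)\operatorname{diag}(\mathbb I,Q^\top)$. Thus $\|\Psi(t)\|\ge e^{-bt/2}$.

b) Let $\bar f=f(a\Delta)$, and let $K$ solve
$$\dot K=K^2-bK+aL(t),\qquad K(0)=0.$$
Equivalently,
$$K(t)=\int_0^te^{-b(t-s)}\big(K(s)^2+aL(s)\big)ds.\tag{13}$$
Let $\|\cdot\|_1$ denote the maximum absolute column sum, so that $\|L\|_1\le\Delta$. As long as $\|K\|_1\le\bar f$ on $[0,t]$, (13) gives
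$$\|K(t)\|_1\le(1-e^{-bt})\frac{\bar f^2+a\Delta}{b}=(1-e^{-bt})\bar f<\bar f.$$
By continuity, $K$ exists for all time and $\|K\|_1\le\bar f$. The vector $K1_n$ solves a homogeneous linear equation and starts at zero, so $K1_n=0$.

Now consider the matrix norm $\nu(A)=\sum_i\max_j|A_{ij}|$. It satisfies
$$\operatorname{tr}A\le\nu(A),\qquad\nu(AB)\le\nu(A)\|B\|_1,\qquad\nu(L)=|\mathcal E|.$$
Applying $\nu$ to (13) and integrating gives $b\int_0^t\nu(K)\le\bar f\int_0^t\nu(K)+a\int_0^t|\mathcal E|$. Since $a/(b-\bar f)=\bar f/\Delta$, it follows that
$$\int_0^t\operatorname{tr}K\,ds\le\frac{\bar f}{\Delta}\int_0^t|\mathcal E|\,ds.\tag{14}$$

Every solution of $\dot x=-Kx$ satisfies $\ddot x+b\dot x+aLx=0$ and $\dot x(0)=0$. Since $K1_n=0$, the upper left $(n-1)\times(n-1)$ block of $\Psi$ is therefore the transition matrix of $\dot\xi_1=-QKQ^\top\xi_1$. Moreover, $\operatorname{tr}(QKQ^\top)=\operatorname{tr}K$. Liouville's formula gives
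$$\|\Psi(t)\|\ge\exp\Big(-\frac1{n-1}\int_0^t\operatorname{tr}K\,ds\Big).$$
Together with (14), this proves b).

c) Suppose that the supremum, denoted by $S$, is finite. Then $\sum_i|(L\gamma)_i|\le S|\mathcal E|$, and $\dot\gamma$ is bounded by (3). The variables $\zeta_i=b\gamma_i+\dot\gamma_i$ thus have bounded differences, and
$$\dot\zeta_{2l}-\dot\zeta_{2l-1}=2\rho-a(L\gamma)_{2l}+a(L\gamma)_{2l-1}.$$
Integrating and summing over $l=1,\dots,\lfloor n/2\rfloor$ yields
$$2\lfloor n/2\rfloor\rho t\le aS\int_0^t|\mathcal E|\,ds+O(1).$$
Dividing by $t$ and taking the lower limit gives $(n-1)\rho\le aSc$. ∎

**Corollary 1.** Under Assumptions 1–3, the supremum of the rate over signals with at most one active link at a time is
$$\sup\Lambda=\begin{cases}\dfrac b2,&4a>b^2,\\[2mm]\dfrac{b-\sqrt{b^2-4a}}{2(n-1)},&4a\le b^2.\end{cases}\tag{15}$$
Furthermore, if (2) holds, $a\ge b^2/2$, $\tau=\tau^*$ and $X(0)=0$, the law of Theorem 1 ensures
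$$|\gamma_i(t)-\gamma_j(t)|\le208\pi\,\frac{(n-1)\rho}{ac}.$$
This is within an absolute constant of the lower bound in Theorem 2-c).

*Proof.* The upper bounds in (15) follow from Theorem 2-a), and from Theorem 2-b) with $\Delta=1$ and $c\le1$. The lower bounds follow from Theorem 1-b). In the second case, let $\tau\to\infty$ with $W$ fixed.

For the last claim, (6) and (12) give
$$|\gamma_i-\gamma_j|\le\frac{416\,T\rho}{b}=416\,\frac{a\tau^*}{b}\,\frac{(n-1)\rho}{ac}.$$
If $a\ge b^2/2$, then $\vartheta\le\pi/2$, so $a\tau^*/b=\vartheta/\sin\vartheta\le\pi/2$. ∎

The best single-link rate thus jumps by a factor of $n-1$ at critical damping.

*Remark 3.* We compare (15) with [3, Theorem 1]. In that paper, $\bar L_\cup=Q(\sum_kL_k)Q^\top$, and $P$ solves $\bar L_\cup^\top P+P\bar L_\cup=m\mathbb I_{n-1}$. The constants satisfy $\mathcal M=\max_k\|L_k\|\ge\sqrt2$, $k_\phi\ge1$ and $0<\mu<1/\lambda_{max}(P)$. The theorem requires
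$$b^2\ge\Big(\mathcal M+\frac{4\mathcal M^2k_\phi^2}{\mu}+\frac{\mu}{4k_\phi^2}\Big)a,\qquad\lambda_{TC}\le\frac{a\mu}{6bk_\phi^2}.$$
The first inequality forces $b^2\ge3\mathcal Ma>4a$, which excludes the fast regime in (15). The two inequalities together give $\lambda_{TC}\le b\mu^2/48$.

Testing the Lyapunov equation on eigenvectors gives $1/\lambda_{max}(P)\le2\operatorname{Re}\lambda/m$ for each eigenvalue $\lambda$ of $\bar L_\cup$. Averaging over the eigenvalues gives $\mu\le2\bar E/(n-1)$, where $\bar E$ is the mean number of links in the $\mathcal D_k$. The rate in [3] is therefore at most $b\bar E^2/(12(n-1)^2)$.

*Remark 4.* The law in [3] is generated by a single auxiliary trajectory, and it needs a restriction on the initial value $\phi_0$ of that trajectory. Take $n=3$, $\mathcal E_1=\{(2,1)\}$, $\mathcal E_2=\{(3,1)\}$ and $\phi_0=Q[0\ 1\ 0]^\top$. In the notation of [3], $P=\mathbb I_2$, $\bar L_1\phi_0=\phi_0$ and $\bar L_2\phi_0=0$. The law selects $\mathcal D_1$, and $\phi^\top H_1\phi=-2\|\phi\|^2$ never reaches the switching threshold. UAV 3 then stays isolated. None of our proofs relies on the theorem of [3].

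Finally, we remove Assumption 3 when the union of the digraphs is acyclic. The root $r$ then has no incoming link. Let $d_{ik}$ be the in-degree of node $i$ in $\mathcal D_k$, and define
$$\mathcal O=\{i\ne r:\ 4ad_{ik}\le b^2\text{ for all }k\}.$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that $\cup_k\mathcal D_k$ has no directed cycle. Over signals with values in $\{\mathcal D_1,\dots,\mathcal D_m\}$, the supremum of $\Lambda$ is $b/2$ if $\mathcal O=\emptyset$. Otherwise it equals
$$\max_{\theta_k\ge0,\ \sum_k\theta_k=1}\ \ \min_{i\in\mathcal O}\ \sum_{k=1}^m\theta_kf(ad_{ik}).\tag{16}$$
The supremum is approached by periodic signals with any prescribed minimum dwell time. In particular, it is $b/2$ whenever $4a>b^2$.

*Proof.* Let $\sigma(t)$ be the index of the active digraph. In a topological order, the unforced equations for the $y_i$ are block triangular. With $x_i=e^{bt/2}y_i$, the diagonal block for $(x_i,\dot x_i)$ in mode $k$ is
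$$A_{ik}=\begin{bmatrix}0&1\\b^2/4-ad_{ik}&0\end{bmatrix}.$$

*Upper bound.* If $\mathcal O=\emptyset$, apply Theorem 2-a). Otherwise we use the scalar form of a Riccati estimate known from geodesic flows [12], [13].

Fix $i\in\mathcal O$. Start with $y_i=1$, and with all other $y_j$ and all rate errors equal to zero. The nodes preceding $i$ stay at zero, so
$$\ddot x_i=\beta(t)^2x_i,\qquad\beta(t)=b/2-f(ad_{i\sigma(t)})\in[0,b/2],$$
with $x_i(0)=1$ and $\dot x_i(0)=b/2$. Both $x_i$ and $\dot x_i$ remain positive. The ratio $R=\dot x_i/x_i$ satisfies $\dot R=\beta^2-R^2$, so $0<R\le b/2=R(0)$. Also,
$$\frac{d}{dt}\ln R=\frac{\beta^2}{R}-R\ge2\beta-2R.$$
Integration gives $\int_0^tR\ge\int_0^t\beta$, and hence
$$y_i(t)\ge\exp\Big(-t\sum_k\theta_k(t)f(ad_{ik})\Big),$$
where $\theta_k(t)$ is the fraction of $[0,t]$ spent in mode $k$. For each $t$, some $i\in\mathcal O$ makes this sum at most (16). Thus $\Lambda$ is at most (16).

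*Lower bound.* Let $\theta$ attain (16), or let it be any probability vector if $\mathcal O=\emptyset$. Fix a dwell time $s_0>0$ and a large number $H$. For a finite schedule $\mathcal S$, let $M_i(\mathcal S)$ be the transition matrix generated by the $A_{ik}$. Its determinant is one.

Begin with the schedule that spends time $\theta_kH$ in each mode $k$ in turn. Process the $q$ nodes outside $\mathcal O\cup\{r\}$ one at a time, as follows.

For such a node $i$, choose $k$ with $4ad_{ik}>b^2$. Write the singular value decomposition
$$M_i(\mathcal S)=U\Sigma V^\top,\qquad\Sigma=\operatorname{diag}(\varsigma,1/\varsigma),\quad\varsigma\ge1.$$
The flow $e^{sA_{ik}}$ is conjugate to a rotation with frequency $\omega_i=\sqrt{ad_{ik}-b^2/4}$. Hence, for some $s\in[s_0,s_0+\pi/\omega_i]$, the matrix $B=e^{sA_{ik}}$ maps the first column of $U$ to a multiple of the second column of $V$. Replace $\mathcal S$ by the concatenation of $\mathcal S$, mode $k$ for time $s$, and $\mathcal S$ again.

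The $(1,1)$ entry of $V^\top BU$ vanishes. Multiplying on both sides by $\Sigma$ preserves the off-diagonal entries and does not enlarge the $(2,2)$ entry. In the Frobenius norm, therefore,
$$\|M_iBM_i\|_F=\|\Sigma V^\top BU\Sigma\|_F\le\|B\|_F.$$
This bound is independent of $H$, because $s$ lies in a fixed interval. For a node $j$ processed earlier, the new matrix has norm at most $\|M_j\|^2\|e^{sA_{jk}}\|$, which also stays bounded independently of $H$.

The final schedule consists of $2^q$ copies of the initial one and $2^q-1$ pieces of bounded duration. Its length is $T_H=2^qH+O(1)$, and for large $H$ all its pieces last at least $s_0$. Every processed node has $\ln\|M_i\|=O(1)$. For $i\in\mathcal O$, the estimate $\|e^{sA_{ik}}\|\le C(1+s)e^{(b/2-f(ad_{ik}))s}$ gives
$$\ln\|M_i\|\le2^qH\Big(\frac b2-\sum_k\theta_kf(ad_{ik})\Big)+O(\ln H).$$

Repeat this schedule periodically. The diagonal blocks of the monodromy matrix are similar to $e^{-bT_H/2}M_i$, and $v$ contributes the multiplier $e^{-bT_H}$. Hence
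$$\Lambda\ge\frac b2-\max_{i\ne r}\frac{\ln\|M_i\|}{T_H}.$$
Letting $H\to\infty$ proves the lower bound.

Finally, every $i\ne r$ has $d_{ik}\ge1$ for some $k$. Thus $4a>b^2$ implies $\mathcal O=\emptyset$. ∎

## VI. NUMERICAL EXAMPLE

The values in this section are evaluations of the formulas above, not simulation results. In the five-UAV example of [3], one UAV only transmits, one relays and three only receive. The union is acyclic, and we use the depth bound $h=2$.

The parameters in [3] are $a=0.75$, $b=1.82$ and $\mu=0.2638$. For these values, the rate formula of [3] gives less than $0.019\,\mathrm s^{-1}$. Since $4a<b^2$, (15) gives a best single-link rate of about $0.158\,\mathrm s^{-1}$.

Any $a>0.8281$ raises the best rate to $0.91\,\mathrm s^{-1}$. For instance, $a=b^2/2$ gives $\tau^*=\pi/b\approx1.73$ s. With $W=\ln(128)/b\approx2.67$ s, the period is $T\approx12.2$ s and the load is about $0.56$ links. The simulation reported in [3] uses $77.17/48.55\approx1.59$ links on average.

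## VII. CONCLUSION

For the controller (3), we determined the best asymptotic rate of preplanned switching in two settings: single-link signals over any jointly connected digraphs whose links may be left unused, and whole-digraph signals with an acyclic union. In both settings, the best rate is the universal limit $b/2$ once $4a>b^2$. The single-link law also has explicit error and feasibility bounds. The best rate for whole-digraph switching with a cyclic union is not determined here.
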